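# Which Training Point Does a Seed Memorize? Nearest-Neighbor Rounding and a Universal Allocation in Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact flow matching (FM) ODE of a training set sends almost every seed to a training point. The ODE of the underlying distribution sends the same seed to an ideal sample. We determine how these two outputs are related. For $n$ uniform points on the sphere $S^k$, $k\ge3$, the memorized point is the nearest neighbor of the ideal sample except with probability at most $C/\sqrt k$, for every $n$. No better order holds uniformly in $n$. For any smooth positive density on a compact manifold of dimension $k\geq 3$, the rank of the memorized point among the neighbors of the ideal sample converges to a law that depends only on $k$. The limit comes from a fair allocation of Lebesgue measure to a Poisson process, defined by the FM ODE itself. The limiting rank exceeds $j$ with probability $\exp(-\Theta(j/(\log j)^{(k-1)/2}))$.

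## 1 Introduction

An FM model turns a Gaussian seed into a sample by solving an ODE [15]. Wan, Wang, Mishne and Wang [18] analyzed this ODE in two settings. When the data distribution $p$ lives on a manifold, trajectories converge and define a flow map $\Psi^p$. When $p$ is replaced by the empirical measure $p_n$ of $n$ samples, slightly shrunk Voronoi cells become absorbing at low noise, and $\Psi^{p_n}$ returns a training point.

A seed $z$ therefore has both an **ideal sample** $\Psi^p(z)$ and a **memorized point** $\Psi^{p_n}(z)$. *Is the memorized point the training point nearest to the ideal sample? If not, how far down the list of neighbors is it?*

Absorption does not answer this, because it applies only after the trajectory has chosen a cell. Exact agreement also faces an obstruction: each training point receives a fraction $1/n$ of the seeds, while Voronoi cells have unequal masses. On the line, agreement fails badly. There both maps are quantile functions, so they differ by order $n^{-1/2}$, and about $\sqrt n$ training points lie between the two outputs.

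**Our approach.** The FM velocity is nonlinear in the data, but the **current**, meaning density times velocity, is linear. We bound the probability of changing Voronoi cell by the current through the medial axis. The two points that define a Voronoi wall contribute opposite currents, and the remaining points contribute a centered sum. For general manifolds, we zoom in on the ideal sample and obtain the FM ODE of an infinite Poisson configuration.

**Contributions.** In Section 3 we prove that on spheres, memorization is the ideal flow followed by nearest-neighbor rounding, up to probability $C/\sqrt k$ at every sample size (Theorem 3.1). In Section 4 we construct the Poisson flow (Theorem 4.1) and show that it describes memorization on smooth manifolds of every dimension $k\geq3$ (Theorem 4.3). We then find its exact large-deviation order (Theorem 4.5). Proofs are in the appendix.

## 2 Background and Related Work

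**Notations.** We write $\varphi_\sigma$ for the density of $\mathcal N(0,\sigma^2I)$, $\varphi=\varphi_1$, and $\gamma$ for the standard Gaussian measure. The ball of radius $r$ about $x$ is $B_r(x)$, and $B_r=B_r(0)$. Volumes and surface areas are denoted by $|\cdot|$. Point configurations are identified with counting measures. Constants $c,C>0$ may change between lines.

### 2.1 Background on Flow Matching

Let $\zeta$ be a measure on $\mathbb R^d$ with $0<\int e^{-|y|}\zeta(dy)<\infty$, and put
$$K_\sigma(x)=\int e^{-|x-y|^2/2\sigma^2}\zeta(dy).$$
The *posterior* at $x$ is $K_\sigma(x)^{-1}e^{-|x-y|^2/2\sigma^2}\zeta(dy)$. Its mean is the *denoiser* $m_\sigma(x)$, and its covariance is $\sigma^2\nabla m_\sigma(x)$. In the noise-to-signal parameter $\sigma$, the FM ODE is [18, Section 3.1]
$$\frac{dx_\sigma}{d\sigma}=b_\sigma(x_\sigma),\qquad b_\sigma(x)=\frac{x-m_\sigma(x)}{\sigma}=-\sigma\nabla\log K_\sigma(x).\tag{1}$$
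It transports the densities $q_\sigma=\zeta*\varphi_\sigma$. It is unchanged when $\zeta$ is multiplied by a constant, and it commutes with similarities if $\sigma$ is scaled along with space.

If $\zeta=p$ is a compactly supported probability measure, the variables $t=1/\sigma$ and $v=x_\sigma/\sigma$ give
$$\frac{dv}{dt}=\frac{\int y\,\varphi(v-ty)\,p(dy)}{\int\varphi(v-ty)\,p(dy)},\qquad v|_{t=0}=z.\tag{2}$$
This field is smooth and bounded, and $z$ is the *seed*. For a random seed $Z\sim\gamma$, the point $x_\sigma$ has density $q_\sigma$, and $b_\sigma(x_\sigma)$ is distributed as a conditional mean of a standard Gaussian. Hence $\Psi^p(Z)=\lim_{\sigma\to0}x_\sigma$ exists almost surely, has law $p$, and satisfies
$$\mathbb E|x_\sigma-\Psi^p(Z)|\le\sqrt d\,\sigma.\tag{3}$$

Let $X_1,\dots,X_n$ be independent samples of $p$, independent of $Z$. The **memorization rank** is
$$N_n(z)=\#\{i:\ |X_i-\Psi^p(z)|\le|\Psi^{p_n}(z)-\Psi^p(z)|\}.$$
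We set it to $\infty$ if the empirical trajectory does not converge to a training point.

### 2.2 Related Work

Low-noise capture by Voronoi cells is proved in [18, Proposition 5.9] and by Baptista et al. [1]. Biccari et al. [3] give sharp rates for trajectories restarted at low noise. These results do not identify the cell reached from a given seed. Pierret et al. [17] study the topology of the basins and show that they can be nonconvex. Höppe et al. [12] identify basins with Voronoi cones for certain data sets with reflection symmetries. Biroli et al. [4] locate the noise level at which the posterior collapses. Briq et al. [5] observe that assignments survive pruning of the training set in high dimension and change much more often in low dimension. We know of no earlier result on the law of $N_n$ in dimension above one.

Transport by the heat flow appears in cartograms [9] and in the work of Kim and Milman [14]. Allocations to Poisson points include the stable [10], gravitational [6, 7] and optimal transport [13] allocations; see [11] for the sphere. For gravitational allocation, the typical distance has tail $\exp(-R^{g+o(1)})$ with $g<2$ [7]. Markó and Timár [16] designed an algorithm with the best possible tail $\exp(-cR^k)$. We show that the FM ODE misses this optimum by exactly a power of $\log R$ in the exponent.

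We borrow two ideas. Bounding a hitting probability by absolute flux is classical, for example in Bohmian mechanics [2]. Long thin structures that carry a little mass very far appear as the "wormholes" of [7].

## 3 Nearest-Neighbor Rounding at Every Sample Size

Let $p$ be uniform on $S^k\subset\mathbb R^{k+1}$. The flow commutes with orthogonal maps, so it preserves rays and $\Psi^p(z)=z/|z|$ almost everywhere.

**Theorem 3.1 (Rounding).** *There is an absolute constant $C$ such that, for all $k\geq3$ and $n\geq1$,*
$$\mathbb P\big(N_n(Z)\ne1\big)\le\mathbb P\big(\text{the empirical trajectory meets the medial axis of }\{X_i\}\big)\le\frac C{\sqrt k}.$$
*For $n=3$, we have $\liminf_{k\to\infty}\sqrt k\,\mathbb P(N_3(Z)\neq1)>0$.*

So for most seeds the output is $\arg\max_{X_i}\langle z,X_i\rangle$, and the trajectory never leaves its first Voronoi cell. This holds whether $n$ is bounded, exponential in $k$, or larger.

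Deleting other points does not change a nearest neighbor. Applying the theorem twice gives a rigorous instance of the stability observed in [5].

**Corollary 3.2 (Pruning).** *Fix a nonempty $I\subset\{1,\dots,n\}$, and let $p_I$ be the empirical measure of $(X_i)_{i\in I}$. With probability at least $1-2C/\sqrt k$, either $\Psi^{p_n}(Z)$ is a deleted point or $\Psi^{p_I}(Z)=\Psi^{p_n}(Z)$.*

## 4 The Universal Geometry of Memorization

### 4.1 The FM ODE of a Poisson Process

Let $\xi$ be a Poisson process of unit intensity in $\mathbb R^k$, and consider (1) with $\zeta=\xi$. At large noise the velocity has size about $\sigma^{-k/2}$. For $k\geq3$ this is integrable, so trajectories have starting points at $\sigma=\infty$.

**Theorem 4.1 (Heat allocation).** *Let $k\geq3$. Almost surely the following hold.*

1. *For each $x\in\mathbb R^k$, exactly one trajectory $\Phi_\sigma(x)$ tends to $x$ as $\sigma\to\infty$. Each $\Phi_\sigma$ is a $C^1$ diffeomorphism carrying Lebesgue measure to $q_\sigma$.*
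2. *The limit $T(x)=\lim_{\sigma\to0}\Phi_\sigma(x)$ exists and belongs to $\xi$, for $x=0$ and for almost every $x$.*
3. *Every cell $T^{-1}(y)$, $y\in\xi$, is open, connected and of volume one.*

*The construction commutes with isometries.*

Let $N$ be the number of points $y\in\xi$ with $|y|\le|T(0)|$.

### 4.2 Universality on Manifolds

**Assumption 4.2.** The measure $p$ on $\mathbb R^d$ has compact support. Moreover, $p$-almost every $x$ has a neighborhood in which $p=\rho\,\mathrm{vol}_M$, where $M\ni x$ is a smooth embedded $k$-dimensional submanifold and $\rho$ is smooth and positive.

**Theorem 4.3 (Local limit).** *Let Assumption 4.2 hold with $k\geq3$. For almost every seed $z$, put $x=\Psi^p(z)$ and $r_n=(n\rho(x))^{-1/k}$. Then, as $n\to\infty$,*
$$\Big(\sum_{i=1}^n\delta_{(X_i-x)/r_n},\ \frac{\Psi^{p_n}(z)-x}{r_n}\Big)\Longrightarrow(\xi,T(0)),$$
*where $\xi$ is a unit Poisson process on the tangent space at $x$. In particular, $N_n(z)\Rightarrow N$.*

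The law of $N$ does not depend on the seed, the density, the curvature or the ambient dimension. We can therefore estimate it on the sphere.

**Corollary 4.4.** *For every such $p$, $\mathbb P(N_n(Z)\ne1)$ converges to a number $\pi_k$ depending only on $k$, and $0<\pi_k\le C/\sqrt k$ with the constant of Theorem 3.1.*

### 4.3 How Far Memorization Can Move a Sample

**Theorem 4.5 (Sharp tail).** *Let $k\geq3$. As $R,j\to\infty$, with implied constants depending only on $k$,*
$$-\log\mathbb P(|T(0)|>R)\asymp\frac{R^k}{(\log R)^{(k-1)/2}},\qquad-\log\mathbb P(N>j)\asymp\frac{j}{(\log j)^{(k-1)/2}}.$$

An empty ball of radius $R$ forces a long trip, but it has probability $e^{-cR^k}$. The proof finds a cheaper cause: an empty cone of length about $R$ and width about $R/\sqrt{\log R}$. A trajectory balanced between the sides of this cone slides along it.

## 5 Discussion

In high intrinsic dimension, the exact empirical model mostly acts as a nearest-neighbor quantizer of the ideal model, seed by seed. We proved this at every sample size on spheres, and in the large-sample limit on general manifolds. All our results concern exact denoisers. We have not shown that $k^{-1/2}$ is the true order of $\pi_k$, and we have not treated $k=2$, where $\sigma^{-k/2}$ just fails to be integrable.

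# Appendix

## A Denoiser Estimates: Growth, Absorption and Fluctuation

Let $E_\sigma(x)$ be the posterior mean of $|x-y|^2$.

**Lemma A.1.** *The function $E_\sigma(x)$ is nondecreasing in $\sigma$, and*
$$|x-m_\sigma(x)|^2\le E_\sigma(x)\le4\sigma^2\log\frac{K_{\sqrt2\sigma}(x)}{K_\sigma(x)}.$$
*Every solution of (1) extends to all $\sigma\in(0,\infty)$.*

*Proof.* The derivative $\partial_\sigma E_\sigma$ is $\sigma^{-3}$ times the posterior variance of $|x-y|^2$. Both inequalities are Jensen's, the second applied to $e^{|x-y|^2/4\sigma^2}$. Locally uniformly in $\sigma$, we have $K_{\sqrt2\sigma}(x)\le Ce^{|x|}$ and $K_\sigma(x)\ge ce^{-C|x|^2}$. So the smooth field $b_\sigma$ grows at most linearly. ∎

The next lemma is a version of [18, Proposition 5.9] for infinite configurations.

**Lemma A.2.** *Let $y_0$ be a simple point of a configuration $\zeta$, at distance at least $4\varrho$ from the other points. There is $\sigma_*>0$ such that any trajectory lying in $B_\varrho(y_0)$ at some $\sigma\le\sigma_*$ stays there as $\sigma$ decreases, and converges to $y_0$. The number $\sigma_*$ depends only on $\varrho$ and an upper bound for $\sum_{y\in\zeta}e^{-|y-y_0|}$.*

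*Proof.* If $|x-y_0|\le\varrho$ and $y\ne y_0$, then $|x-y|^2-|x-y_0|^2\geq|y-y_0|^2/2$. Hence, for small $\sigma$,
$$|m_\sigma(x)-y_0|\le\sum_{y\ne y_0}|y-y_0|e^{-|y-y_0|^2/4\sigma^2}\le\sigma^2.$$
So $f=|x_\sigma-y_0|$ satisfies $\sigma f'\geq f-\sigma^2$ in the closed ball. This prevents exit once $\sigma^2<\varrho$. It also gives $(f/\sigma)'\geq-1$, so $f=O(\sigma)$. ∎

**Lemma A.3.** *Let $\zeta$ be a Poisson process or a finite i.i.d. sample, with mean measure $\Lambda$. Let $f(w,y)$ be smooth in a parameter $w$ from a box $Q\subset\mathbb R^J$. Suppose each $w$-derivative $\partial f$ of order $0,\dots,J$ satisfies $|\partial f|\le B/\mathsf n$ on the support of $\Lambda$, and $\int|\partial f|^2d\Lambda\le B^2/\mathsf n$. Then*
$$\mathbb P\Big(\sup_{w\in Q}\Big|\int f(w,\cdot)\,d(\zeta-\Lambda)\Big|>\varepsilon\Big)\le Ce^{-c\varepsilon^2\mathsf n},\qquad0<\varepsilon\le1,$$
*where $c,C$ depend only on $B$ and $Q$.*

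*Proof.* Call the integral $u(w)$. Bernstein's inequality gives $\|\partial u(w)\|_{L^j}\le C(\sqrt{j/\mathsf n}+j/\mathsf n)$ for $j\geq1$. Since $\sup_Q|u|\le C\sum_{\beta\in\{0,1\}^J}\int_Q|\partial^\beta u|$, the supremum satisfies the same moment bound. Apply Markov's inequality with $j=c\varepsilon^2\mathsf n$. If this number is below one, the claim is trivial. ∎

## B Proofs in Section 3

We prove Theorem 3.1. Constants in this section are absolute.

**Step 1: Current through the walls.** The Voronoi cells are cones, and the medial axis is the union of the walls
$$W_{ij}=\{v:\ \langle v,X_i\rangle=\langle v,X_j\rangle\geq\langle v,X_l\rangle\text{ for all }l\}.$$
A trajectory that avoids the walls stays in the cell containing $z/|z|$. The closure of that cell contains just one training point. This proves the first inequality.

Let $V_t$ be the flow of (2) for $p_n$, and let $\mu_t$ be its velocity. Put $\nu=(X_1-X_2)/|X_1-X_2|$. The seeds that reach $W_{12}$ form the image of $[0,\infty)\times W_{12}$ under $(t,v)\mapsto V_t^{-1}(v)$. This map has Jacobian $|\langle\mu_t,\nu\rangle|\det DV_t^{-1}$, and
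$$\varphi(V_t^{-1}v)\det DV_t^{-1}(v)=\frac1n\sum_l\varphi(v-tX_l).$$
By the area formula [8], these seeds have Gaussian measure at most
$$\frac1n\int_0^\infty\!\!\int_{W_{12}}\Big|\sum_{l\geq3}\varphi(v-tX_l)\,\eta_l\Big|\,dv\,dt,\qquad\eta_l=\langle X_l,\nu\rangle.\tag{4}$$
The terms $l=1,2$ have cancelled, because $|v-tX_1|=|v-tX_2|$ on the wall and $\eta_1+\eta_2=0$. In particular we may assume $n\geq3$.

**Step 2: Polar coordinates.** Let $F(a)$ be the $p$-measure of a cap of angular radius $a$. Thus $F'(a)=\kappa\sin^{k-1}a$ with $\kappa=|S^{k-1}|/|S^k|$. Write $v=r\theta$ with $\theta\in S^k\cap\nu^\perp$, and let $\alpha_l$ be the angle between $\theta$ and $X_l$. Then $\varphi(v-tX_l)=g_{r,t}(\alpha_l)$, where
$$g_{r,t}(a)=(2\pi)^{-(k+1)/2}e^{-(r^2+t^2-2rt\cos a)/2}$$
decreases in $a$. We have
$$G(a):=|S^{k-1}|\int_0^\infty\!\!\int_0^\infty g_{r,t}(a)\,r^{k-1}dr\,dt=\frac{1-F(a)}{\sin^ka}.\tag{5}$$
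To see this, fix a unit vector $e$. The ray $Z+te$, $t>0$, crosses the cone of angle $a$ about $e$ once with probability $1-F(a)$, and otherwise never. Its normal speed is $\sin a$, and the cone has area element $|S^{k-1}|(r\sin a)^{k-1}dr$. The area formula gives (5). Note that $G$ decreases and $G(\pi/2)=1/2$.

**Step 3: Averaging over the data.** Fix $X_1,X_2,\theta$, and put $\alpha=\alpha_1=\alpha_2$. The direction $\theta$ belongs to $W_{12}$ exactly on the event $\mathcal A=\{\alpha_l\geq\alpha\text{ for all }l\geq3\}$. Given the angles, the $\eta_l$ with $l\geq3$ are independent and centered, with variances $\sin^2\alpha_l/k$. Define
$$S(a)=\sum_{l\geq3}\eta_l\mathbf 1\{\alpha_l\le a\},\qquad\psi(a)=\sqrt{F(a)}\,\sin(\min\{a,\pi/2\}).$$
Then $\mathbb P(\mathcal A)=(1-F(\alpha))^{n-2}$ and $\mathbb E[\mathbf 1_{\mathcal A}S(a)^2]\le n(1-F(\alpha))^{n-3}\psi(a)^2/k$. By Cauchy–Schwarz,
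$$\mathbb E\big[\mathbf 1_{\mathcal A}|S(a)|\big]\le\sqrt{n/k}\,(1-F(\alpha))^{n-5/2}\psi(a).$$
On $\mathcal A$, summation by parts gives
$$\sum_{l\geq3}g_{r,t}(\alpha_l)\eta_l=g_{r,t}(\pi)S(\pi)+\int_\alpha^\pi\big(-g_{r,t}'(a)\big)S(a)\,da.$$
Insert the bound on $S$, integrate by parts again, and use (5):
$$\iint\mathbb E\Big[\mathbf 1_{\mathcal A}\Big|\sum_{l\geq3}g_{r,t}(\alpha_l)\eta_l\Big|\Big]r^{k-1}dr\,dt\le\sqrt{\frac nk}\,\frac{(1-F(\alpha))^{n-5/2}}{|S^{k-1}|}\,I(\alpha),\tag{6}$$
where $I(\alpha)=\psi(\alpha)G(\alpha)+\int_\alpha^\pi\psi'G$.

Next we average over $X_1,X_2$. For continuous $h\geq0$, the coarea formula on $S^k$ gives
$$\int_{S^k\cap\nu^\perp}h(\alpha_1)\,d\theta=\lim_{\delta\to0}\frac1{2\delta}\int_{\{|\alpha_1-\alpha_2|<\delta\}}h(\alpha_1)\,|\nabla(\alpha_1-\alpha_2)|.$$
The gradient has norm at most $2$. At each fixed point of $S^k$, the two angles are independent with density $F'$. By Fatou's lemma, the left side has expectation at most $2|S^k|\int_0^\pi hF'^2$. By truncation this applies to the right side of (6). Summing (4) over the $\binom n2$ walls, we obtain
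$$\mathbb P(\text{some wall is met})\le\frac{n^{3/2}}{\sqrt k}\int_0^\pi(1-F(\alpha))^{n-5/2}\sin^{k-1}\alpha\;I(\alpha)\,dF(\alpha).\tag{7}$$

**Lemma B.1.** *For $k\geq3$ and $0<\alpha<\pi$, we have $\sin^{k-1}\alpha\;I(\alpha)\le C\sqrt{F(\alpha)}$.*

*Proof.* If $\alpha\geq\pi/2$, then $G\le1/2$ on $[\alpha,\pi]$, so $I(\alpha)\le\psi(\pi)/2=1/2\le\sqrt{F(\alpha)}$. Assume from now on that $\alpha<\pi/2$.

A coordinate $Y$ of a uniform point on $S^k$ has the log-concave density $\kappa(1-y^2)^{(k-2)/2}$, so its tail function is log-concave too. For $a<\pi/2$, put $\lambda=\log(1/(2F(a)))$. Comparing the tails at $0$ and $\cos a$ gives $\mathbb P(Y>\cos a+u)\le F(a)e^{-\lambda u/\cos a}$ for $u\geq0$. Since $\mathbb E[Y;Y>\cos a]=\kappa\sin^ka/k$, it follows that
$$F(a)\cos a\le\frac{\kappa\sin^ka}{k}\le F(a)\cos a\,\Big(1+\frac1\lambda\Big).\tag{8}$$
The upper bound yields
$$\frac{d\log F'}{d\log F}=\frac{(k-1)F\cos a}{\kappa\sin^ka}\geq\frac23\Big(1-\frac1{1+\lambda}\Big).$$
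Integrating, for $\alpha\le a\le\pi/2$ and $s=\log(F(a)/F(\alpha))$ we get
$$F'(\alpha)/F'(a)\le(1+s)^{2/3}e^{-2s/3}.\tag{9}$$

We bound three contributions to $\sin^{k-1}\alpha\;I(\alpha)$.

- By (5), the boundary term contributes at most $\sqrt{F(\alpha)}$.
- On $(\alpha,\pi/2)$, the lower bound in (8) gives $\psi'\le(\frac12+\frac1k)\kappa\sin^ka/\sqrt F$, so $\psi'G\le\kappa/\sqrt F$. By (9), this interval contributes at most
$$F'(\alpha)\int_\alpha^{\pi/2}\frac{da}{\sqrt{F(a)}}\le\sqrt{F(\alpha)}\int_0^\infty(1+s)^{2/3}e^{-s/6}ds.$$
- The interval $(\pi/2,\pi)$ contributes at most $\sin^{k-1}\alpha=F'(\alpha)/F'(\pi/2)$. By (9), this is at most $Ce^{-s/2}=C\sqrt{2F(\alpha)}$. ∎

By the lemma, (7) is at most
$$\frac{Cn^{3/2}}{\sqrt k}\int_0^\infty\sqrt u\,e^{-(n-5/2)u}du\le\frac{C}{\sqrt k}.$$

**Step 4: Three points.** Let $n=3$, and let $\vartheta$ be the angle of the triangle $X_1X_2X_3$ at $X_1$. The Voronoi cone of $X_1$ has Gaussian measure $(\pi-\vartheta)/2\pi$, while its basin has measure $1/3$. So $\mathbb P(N_3(Z)\ne1)\geq\mathbb E|\vartheta-\pi/3|/2\pi$. With $c_{ij}=\langle X_i,X_j\rangle$,
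$$\cos\vartheta=\tfrac12+\tfrac12c_{23}-\tfrac14(c_{12}+c_{13})+O\big(\max_{i<j} c_{ij}^2\big).$$
The vector $\sqrt k(c_{12},c_{13},c_{23})$ converges in law to a standard Gaussian. Fatou's lemma completes the proof. ∎

## C Proofs in Section 4

Constants may now depend on $k$. In C.2 they may also depend on $p$ and $z$.

### C.1 Proof of Theorem 4.1

For $A,\tau\geq1$, let $\mathcal G(A,\tau)$ be the event that
$$|q_\sigma(x)-1|+\sigma|\nabla q_\sigma(x)|+\sigma^2|\nabla^2q_\sigma(x)|\le\tfrac12(\tau/\sigma)^{5/4}\quad\text{whenever }\sigma\geq\tau,\ |x|\le A\sigma.$$
For $S=2^j\tau$, cover the range $\sigma\in[S,2S]$ by $CA^k$ boxes of side $S$. Rescale each to unit size and apply Lemma A.3 with $\mathsf n=S^k$. Since $k\geq3$,
$$\mathbb P(\mathcal G(A,\tau)^c)\le CA^k\sum_{j\geq0}\exp\big(-c\,2^{j(k-5/2)}\tau^k\big)\le CA^ke^{-c\tau^k}.\tag{10}$$
So almost surely, for each $A$, the event holds for some $\tau$. In the corresponding region,
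$$|b_\sigma|\le(\tau/\sigma)^{5/4},\qquad|\nabla b_\sigma|\le C\sigma^{-1}(\tau/\sigma)^{5/4}.\tag{11}$$

**Item 1.** Both bounds in (11) are integrable at infinity. Picard iteration therefore solves $x_\sigma=x-\int_\sigma^\infty b_s(x_s)\,ds$ uniquely for large $\sigma$, with $C^1$ dependence on $x$ and $D\Phi_\sigma\to I$. Lemma A.1 extends the solution to all $\sigma>0$. By the continuity equation, $q_\sigma(\Phi_\sigma)\det D\Phi_\sigma$ is constant in $\sigma$, and its limit is $1$.

Uniqueness of solutions makes $\Phi_\sigma$ injective. For surjectivity, take any trajectory $y_\sigma$. Since $\nabla m_\sigma\succeq0$, the ratio $|y_\sigma-\Phi_\sigma(0)|/\sigma$ is nonincreasing in $\sigma$. Hence $|y_\sigma|\le A\sigma$ for some $A$ and all large $\sigma$, and (11) shows that $y_\sigma$ converges as $\sigma\to\infty$. Equivariance follows from uniqueness.

**Item 2.** For $f\geq0$, the random measure $f(\xi-y)\,\delta_{\Phi_\sigma(x)}(dy)\,dx$ is stationary under simultaneous translation of $x$ and $y$. By the mass transport principle, its two marginals have equal intensity:
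$$\mathbb Ef(\xi-\Phi_\sigma(0))=\mathbb E[q_\sigma(0)f(\xi)].$$
Jensen's inequality for the posterior now gives
$$\mathbb E\,e^{|b_\sigma(\Phi_\sigma(0))|^2/4}\le\mathbb E\sum_{y\in\xi}\varphi_\sigma(y)e^{|y|^2/4\sigma^2}=2^{k/2}.$$
Thus the trajectory has finite length near $\sigma=0$, so $T(0)$ exists. Jensen's inequality in time gives
$$\mathbb E\exp\big(|T(0)-\Phi_\sigma(0)|^2/4\sigma^2\big)\le2^{k/2}.\tag{12}$$
Similarly, $\mathbb E\operatorname{dist}(\Phi_\sigma(0),\xi)\le\int|y|\varphi_\sigma(y)\,dy\to0$, so $T(0)\in\xi$. Stationarity and Fubini's theorem give the claim for almost every $x$.

**Item 3.** By Lemma A.2, the cell of $y$ is the increasing union of the open connected sets $\Phi_\sigma^{-1}(B_\varrho(y))$ as $\sigma\downarrow0$. Its volume is $\lim_{\sigma\to0}\int_{B_\varrho(y)}q_\sigma=1$. ∎

### C.2 Proofs of Theorem 4.3 and Corollary 4.4

Write $x_\sigma$ and $x^n_\sigma$ for the ideal and empirical trajectories from $z$, and $b_\sigma$ and $b^n_\sigma$ for their fields. For almost every seed, $x=\Psi^p(z)$ has a neighborhood as in Assumption 4.2. By (3) and Fatou's lemma, almost every seed also satisfies $\liminf_{\sigma\to0}|x_\sigma-x|/\sigma<\infty$. Fix such a seed and translate so that $x=0$. Choose $A$ with $\liminf|x_\sigma|/\sigma<A-3$. Let $P$ be the orthogonal projection onto the tangent space $H$ at $0$.

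**Step 1: The ideal trajectory.** In $C^2(\{|v|\le A\})$ we have
$$\sigma^{-k}K_\sigma(\sigma v)=(2\pi)^{k/2}\rho(0)\,e^{-|P^\perp v|^2/2}+O(\sigma).\tag{13}$$
Indeed, write $M$ locally as the graph $\sigma w+\chi(\sigma w)$, where $w\in H$, $\chi\perp H$ and $|\chi(\sigma w)|\le C\sigma^2|w|^2$. The density in graph coordinates is $\rho(0)+O(\sigma|w|)$. The kernel factors as $e^{-|Pv-w|^2/2}e^{-|P^\perp v-\chi/\sigma|^2/2}$. Removing $\chi/\sigma$ changes the second factor and its $v$-derivatives by $O(\sigma|w|^2)$. The rest of $p$ contributes an exponentially small term. This proves (13).

Consequently, for $|y|\le A\sigma$ and small $\sigma$,
$$b_\sigma(y)=P^\perp y/\sigma+O(\sigma),\qquad\nabla b_\sigma(y)=P^\perp/\sigma+O(1)\succeq-CI.\tag{14}$$
So $v_\sigma=x_\sigma/\sigma$ satisfies $v'_\sigma=-Pv_\sigma/\sigma+O(1)$ while $|v_\sigma|\le A$, and then $|v_\sigma|'\le C$. Integrating upward from arbitrarily small times at which $|v_\sigma|<A-3$ shows that $|v_\sigma|\le A-2$ on some interval $(0,\sigma_0]$. On this interval $P^\perp v_\sigma'=O(1)$ and $Px'_\sigma=O(\sigma)$. Therefore $v_\sigma\to v_0$ for some $v_0\perp H$.

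**Step 2: Comparison down to scale $r_n$.** For $t\le1/\sigma_0$, both solutions of (2) stay in a fixed ball. Apply Lemma A.3 with $\mathsf n=n$ to the numerator and denominator of (2). Grönwall's inequality shows that $\Delta_\sigma=x^n_\sigma-x_\sigma$ satisfies
$$|\Delta_{\sigma_0}|=O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(r_n).$$

Fix a large $L$; the constants below do not depend on it. We have $p(B_s)\le Cs^k$ for all $s$. So on each range $\sigma\in[S,2S]$, Lemma A.3 applies with $\mathsf n=nS^k$ to the empirical version of $\sigma^{-k}K_\sigma(\sigma v)$ and its $v$-gradient. Take $S=2^jLr_n$ and $\varepsilon=(r_n/S)^{5/4}$, and use the lower bound on $K_\sigma$ from (13). With probability at least $1-Ce^{-c\sqrt L}$,
$$|b^n_\sigma(y)-b_\sigma(y)|\le C(r_n/\sigma)^{5/4}\qquad\text{for }Lr_n\le\sigma\le\sigma_0,\ |y|\le A\sigma.$$
While $|\Delta_\sigma|\le\sigma$, this and (14) give $-|\Delta_\sigma|'\le C|\Delta_\sigma|+C(r_n/\sigma)^{5/4}$. Hence
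$$|\Delta_\sigma|\le C|\Delta_{\sigma_0}|+CL^{-1/4}r_n.$$
With probability tending to one, the right side is below $Lr_n$, so the bound persists down to $\sigma=Lr_n$. Since $x_{Lr_n}/r_n\to Lv_0$, we conclude that for large $L$,
$$\liminf_{n\to\infty}\mathbb P\big(x^n_{Lr_n}/r_n\in D_L\big)\geq1-Ce^{-c\sqrt L},\qquad D_L=\overline{B_{L^{-1/5}}(Lv_0)}.\tag{15}$$

**Step 3: Passing to the Poisson flow.** The curve $s\mapsto x^n_{sr_n}/r_n$ solves (1) for $\xi_n=\sum_i\delta_{X_i/r_n}$. The mean measures of $\xi_n$ converge vaguely to Lebesgue measure on $H$, so $\xi_n\Rightarrow\xi$. Since $\mathbb E\xi_n(B_s)\le Cs^k$, the finite measures $e^{-|y|}\xi_n(dy)$ also converge in law for the weak topology. By Skorokhod's theorem we may assume that they converge almost surely. Statement (15) is unaffected, because $\xi_n$ determines $p_n$. The fields of $\xi_n$ and their derivatives now converge locally uniformly on $(0,\infty)\times\mathbb R^d$ to those of $\xi$.

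Because $\xi\subset H$, its trajectories in $\mathbb R^d$ are $\Phi_s(w)+sv$ with $w\in H$ and $v\perp H$. By (11), those lying in $D_L$ at time $L$ have $|w|\to0$ uniformly as $L\to\infty$. The origin lies in an open cell. So almost surely, for all large $L$, all these trajectories converge to $T(0)$.

Fix such an $L$, and let $5\varrho$ be the distance from $T(0)$ to the rest of $\xi$. By compactness of $D_L$ and Lemma A.2, these trajectories all lie in $B_{\varrho/2}(T(0))$ at every sufficiently small time. Let $y_n$ be the point of $\xi_n$ nearest to $T(0)$, so $y_n\to T(0)$. For large $n$, Lemma A.2 applies at $y_n$ with radius $\varrho$ and a common $\sigma_*$. Continuous dependence on a compact time interval then shows that, for large $n$, every $\xi_n$-trajectory through $D_L$ at time $L$ converges to $y_n$.

Combine this with (15), and let $n\to\infty$ and then $L\to\infty$. We obtain $\mathbb P(\Psi^{p_n}(z)/r_n=y_n)\to1$, which proves the joint convergence. The points of $\xi$ have distinct norms, so the ranks converge too. ∎

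**Proof of Corollary 4.4.** Integrating over seeds gives the limit $\pi_k=\mathbb P(N\ne1)$. The uniform measure on $S^k$ satisfies Assumption 4.2, so Theorem 3.1 gives $\pi_k\le C/\sqrt k$. If $\pi_k=0$, stationarity would make $T$ the nearest-point map almost everywhere. Every Poisson–Voronoi cell would then have volume one. This is impossible, since $\xi$ has arbitrarily isolated points. ∎

### C.3 Proof of Theorem 4.5

For large $R$, set
$$\ell=\log R,\quad\Gamma=R^k\ell^{-(k-1)/2},\quad\tau=R\ell^{-1/4},\quad\sigma_+=R\ell^{-2},\quad\sigma_-=R^{-k}.$$
Write $D(x)=\operatorname{dist}(x,\xi)$ and $\mathcal G=\mathcal G(R/\tau,\tau)$. By (10), $\mathbb P(\mathcal G^c)\le e^{-c\tau^k}$. This is negligible, since $\tau^k/\Gamma\to\infty$. We first estimate the motion in three stages.

**Initial stage, $\sigma\geq\sigma_+$.** On $\mathcal G$, both $K_\tau$ and $K_{\sqrt2\tau}$ are comparable to $\tau^k$ on $B_R$. By Lemma A.1, $D^2$ and $|x-m_\sigma|^2$ are at most $C\tau^2$ there for all $\sigma\le\tau$. Together with (11), any trajectory segment in $B_R$ with $\sigma\geq\sigma_+$ has length at most
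$$4\tau+C\tau\log(\tau/\sigma_+)=o(R).\tag{16}$$

**Intermediate stage.** On $\mathcal G$, for $x\in B_R$ and $\sigma\le\tau$,
$$\sum_{y\in\xi}e^{-(|x-y|^2-D^2)/4\sigma^2}\le e^{D^2/4\tau^2}K_{\sqrt2\tau}(x)\le CR^k.$$
Put $h=-\sigma^2\log K_\sigma(x)$. The last bound, the inequality $K_\sigma\geq e^{-D^2/2\sigma^2}$, and Jensen's inequality give
$$D^2-C\sigma^2\ell\le2h\le D^2\le E_\sigma\le D^2+C\sigma^2\ell.\tag{17}$$
Along a trajectory, direct differentiation gives
$$\sigma\frac{dh}{d\sigma}=|x_\sigma-m_\sigma(x_\sigma)|^2+2h-E_\sigma.$$
Integrate against $d\sigma/\sigma$, and use (17) and Cauchy–Schwarz. For any segment in $B_R$ with $\sigma'<\sigma\le\sigma_+$,
$$\frac{|x_\sigma-x_{\sigma'}|^2}{\log(\sigma/\sigma')}\le\tfrac12D(x_\sigma)^2-\tfrac12D(x_{\sigma'})^2+CR^2\ell^{-3}.\tag{18}$$

**Terminal stage.** By (12), $\mathbb P(|T(0)-\Phi_{\sigma_-}(0)|>1)\le Ce^{-R^{2k}/4}$, which is negligible. So the first assertion of the theorem follows from
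$$\mathbb P(|\Phi_{\sigma_-}(0)|>R)\le e^{-c\Gamma},\qquad\mathbb P(|\Phi_{\sigma_-}(0)|>R/8)\geq e^{-C\Gamma}.\tag{19}$$

**Upper bound in (19).** Suppose that $\mathcal G$ holds and $|\Phi_{\sigma_-}(0)|>R$. By (16), the trajectory from $0$ stays in $B_{R/4}$ down to time $\sigma_+$. It first reaches $\partial B_R$ at some time $\sigma'\geq\sigma_-$. Before that, it crosses every sphere about $0$ with radius in $[R/4,R/2]$. Since $\log(\sigma_+/\sigma_-)\le(k+1)\ell$, inequality (18) gives $D\geq r:=cR/\sqrt\ell$ at each crossing.

So $B_R$ contains $J=\lfloor R/8r\rfloor$ disjoint empty balls of radius $r$. Each contains a cube from a fixed grid of side $r/(2\sqrt k)$. A union bound over these cubes gives probability at most
$$(CR/r)^{kJ}e^{-cJr^k}\le e^{-c'\Gamma}.$$

**Lower bound in (19).** Fix $A\geq16$ with $\sqrt{k/A}+2A^{-3/2}\le1/20$. Fix a unit vector $e$ and write $x=\langle x,e\rangle e+x^\perp$. Define the acute angle $\vartheta$ by $\sin\vartheta=A/\sqrt\ell$, and put
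$$\delta(x)=\langle x,e\rangle\sin\vartheta-|x^\perp|\cos\vartheta,\qquad U=\{\delta>0\}\cap B_{R/2}.$$
The truncated cone $U$ is convex and has volume at most $C\Gamma$. Let $\mathcal E$ be the event that $\mathcal G$ holds, $\xi(U)=0$, and $D\le2\sqrt R$ on $\partial U$. Each boundary point of $U$ is touched by an exterior ball of radius $\sqrt R$. A union bound over grid cubes therefore shows that, given $\xi(U)=0$, the last condition has probability tending to one. Hence
$$\mathbb P(\mathcal E)\geq\tfrac12e^{-|U|}-\mathbb P(\mathcal G^c)\geq e^{-C\Gamma}.$$

Work on $\mathcal E$. At points of $U$ with $\langle x,e\rangle\le R/4$, we have $\delta\le D\le\delta+2\sqrt R$. Consider any trajectory whose position $x_1$ at $\sigma=1$ lies in $B_*=B_1(A^{-3/2}Re)$. Then $D(x_1)=(1+o(1))r$, where now $r=R/\sqrt{A\ell}$.

Follow this trajectory downward in $\sigma$. By (18) and continuity, it stays in $B_R$ and moves at most $\sqrt{k/A}\,R$ by time $\sigma_-$. Thus $|x_{\sigma_-}|\le R/20$.

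Now follow it upward to $\sigma_+$. By (18), $D(x_\sigma)\geq3r/4$, so it cannot reach $\partial U$. Suppose that its position $x$ has $\langle x,e\rangle\le R/4$, and put $s=\delta(x)\sin\vartheta$. Then $\delta(x)\geq r/2$, so $s\geq\sqrt A\,R/(2\ell)$. The ball about $x+se$ of radius $\delta(x)+s\sin\vartheta$ lies in $U$. Hence $|x+se-y|^2\geq\delta(x)^2+2s^2$ for every $y\in\xi$. Averaging over the posterior,
$$2s\,\langle x-m_\sigma(x),e\rangle\geq s^2-\big(E_\sigma(x)-\delta(x)^2\big).$$
By (17), the bracket is at most $CR^{3/2}+CR^2\ell^{-3}\le s^2/2$. Therefore
$$\frac{d\langle x_\sigma,e\rangle}{d\log\sigma}\geq\frac s4\geq\frac{R}{2\ell}\qquad\text{whenever }\langle x_\sigma,e\rangle\le R/4.$$
Since $\log\sigma_+\geq\ell/2$, it follows that $\langle x_{\sigma_+},e\rangle\geq R/4$. By (16), the starting point $x_\infty$ lies in $B_R$ and has $\langle x_\infty,e\rangle\geq R/5$. So $|x_\infty-x_{\sigma_-}|>R/8$.

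These starting points have volume $\int_{B_*}q_1\geq e^{-R^2}$, because $D=o(R)$ on $B_*$. By stationarity,
$$|B_R|\;\mathbb P(|\Phi_{\sigma_-}(0)|>R/8)\geq e^{-R^2}\,\mathbb P(\mathcal E).$$
Since $R^2=o(\Gamma)$, this proves (19).

**The rank.** Choose $R_1,R_2$ with $|B_{R_1}|=j/2$ and $|B_{R_2}|=2j$. Poisson tail bounds give
$$\mathbb P(|T(0)|>R_2)-e^{-cj}\le\mathbb P(N>j)\le\mathbb P(|T(0)|>R_1)+e^{-cj}.$$
The errors $e^{-cj}$ are negligible, and the second assertion follows. ∎
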